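\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\bL}{\mathbf L}
\newcommand{\hL}{\widehat{\mathbf L}}
\newcommand{\tk}{\tilde\kappa}
\newcommand{\sq}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[1]{\textsf{#1}}

\title{Optimal Accelerated Federated Learning with Compression,\\ Importance Sampling and Shared Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Learning saves communication through Local Training, Compression and Client Sampling. Grudzie\'n, Malinovsky and Richt\'arik combined all three in one accelerated method, whose rate depends on the worst smoothness constant and the worst compressor. We determine the optimal number of rounds when each client has its own smoothness constants, compressor and availability, and the server has a budget of uploads. The answer depends only on \emph{shared curvature}: on each block of coordinates, the smoothness constant of a client is truncated at the sum of the constants of the other clients. Without Local Training the same formula holds with no truncation, so the value of local steps is determined as well, and it can be arbitrarily large. A single method attains these rates, with inexact local solvers and explicit sampling probabilities for every cohort size. Our lower bounds cover linear-span methods with adaptive cohorts and unlimited local work. Under a mild non-degeneracy condition they match up to absolute constants.
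\end{abstract}

\section{Introduction}
In Federated Learning, $M\ge2$ clients and a server solve
\begin{equation}\label{eq:main}
\min_{x\in\R^d}\Big[f(x):=\frac1M\sum_{m=1}^Mf_m(x)\Big],
\end{equation}
where only client $m$ has access to $f_m$. Let $f_m$ be $L_m$-smooth and $\mu_m$-strongly convex. Write $\mu$ and $\overline L$ for the averages of these constants, and $L_{\max}=\max_mL_m$.

The method \alg{5GCS-CC} of Grudzie\'n, Malinovsky and Richt\'arik \cite{src} uses Local Training (LT), uniform cohorts of size $C$, and unbiased compressors with variance parameter $\omega$. By their main result \cite[Theorem 4.1 and Corollary 4.2]{src}, it reaches accuracy $\varepsilon$ in
\begin{equation}\label{eq:old}
\cO\left(\left(\frac MC(1+\omega)+\Big(1+\sqrt{\frac\omega C}\Big)\sqrt{(1+\omega)\frac MC\frac{L_{\max}}\mu}\right)\log\frac1\varepsilon\right)
\end{equation}
rounds. We first review the best related bounds. Papers normalize the initial error differently, so all comparisons concern the factor in front of $\log\frac1\varepsilon$.

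\subsection{Client Sampling}
Importance sampling is analyzed in \cite{src} without compression. Probabilities are derived there only for $C=1$, and give the factor $M+\sqrt{M\overline L/\mu}$. For $C=1$ and no compression, Wang and Zhang \cite{wz} obtain the smaller factor $M+\sum_m\sqrt{L_m/(M\mu)}$ by generalizing \alg{SSNM} \cite{ssnm}. They also prove a nearly matching lower bound on gradient evaluations. Accelerated minibatch methods are studied in \cite{kat,qqr}.

\subsection{Communication Compression}
He, Huang and Yuan \cite{hhy} show that \alg{ADIANA} \cite{adiana} has the factor $\omega+(1+\omega/\sqrt M)\sqrt{L_{\max}/\mu}$ under full participation. They prove that this is optimal, up to logarithms, for linear-span methods when all clients have the same constants. Viewing independent sampling as a part of the compressor turns their upper bound into
\begin{equation}\label{eq:adiana}
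\frac MC(1+\omega)+\Big(1+\frac{(1+\omega)\sqrt M}{C}\Big)\sqrt{\frac{L_{\max}}\mu}.
\end{equation}
This already improves \eqref{eq:old}, and it is our main benchmark. Smoothness matrices are used for compressed methods without LT in \cite{shr}.

\subsection{Local Training}
Acceleration by LT was proved for \alg{ProxSkip} \cite{proxskip}. It was combined with sampling in \alg{5GCS} \cite{fgcs} and \alg{TAMUNA} \cite{tamuna}, and with general unbiased compressors in \alg{5GCS-CC}, \alg{LoCoDL} \cite{locodl} and \alg{BiCoLoR} \cite{bicolor}. The bounds for the last three methods grow like $\sqrt{L_{\max}/\mu}$. None is better than \eqref{eq:adiana}, which needs no local steps. These results therefore leave open whether LT can lower the optimal number of compressed rounds.

\section{Contributions}
Split the coordinates into blocks. Let $\mu\kappa_{m,b}$ bound the curvature that client $m$ contributes to $f$ on block $b$, as made precise in Section~\ref{sec:ass}. The setting of \cite{src} is the case of one block, with $\kappa_{m,1}=(L_m-\mu_m)/(M\mu)$. Define the \emph{shared curvature}
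\begin{equation}\label{eq:shared}
\tk_{m,b}:=\min\Big\{\kappa_{m,b},\ \sum_{j\ne m}\kappa_{j,b}\Big\}.
\end{equation}
For $k\in\{\kappa,\tk\}$ and $A\subseteq[M]:=\{1,\dots,M\}$, put
\[
k(A):=\max_b\sum_{m\in A}k_{m,b},\qquad c_m:=(1+\omega_m)\big(1+\sqrt{k(\{m\})}\big),
\]
where $\omega_m$ is the compression parameter of client $m$. Suppose that client $m$ is available with probability $a_m$, and that the server collects at most $C$ uploads per round on average.

\begin{itemize}
\item \textbf{The optimal rate.} If clients are available independently, our method \alg{SHARE} needs $\cO(\cT_{\rm ind}(\tk)\log\frac1\varepsilon)$ rounds, where
\begin{equation}\label{eq:ind}
\cT_{\rm ind}(k):=\sqrt{k([M])}+\max_m\frac{c_m}{a_m}+\frac1C\sum_{m=1}^Mc_m .
\end{equation}
It samples client $m$ with probability proportional to $c_m$, for every $C$. In the setting of \cite{src}, this is never worse in order than \eqref{eq:old} or \eqref{eq:adiana}, and it can be better than both by a power of $M$.

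\item \textbf{The value of Local Training.} If $\frac1M\sum_mc_m\ge2$, which holds for instance when all $\omega_m\ge1$, the optimal factor for linear-span methods is $\Theta(\cT_{\rm ind}(\tk))$ with LT and $\Theta(\cT_{\rm ind}(\kappa))$ without it. The ratio is unbounded. With several blocks, this is so even when all $L_m$ are equal.

\item \textbf{Compression under dependent availability.} Under the worst joint law with marginals $a_m$, the same statements hold with
\begin{equation}\label{eq:dep}
\cT_{\rm dep}(k):=\cT_{\rm ind}(k)+\max_m\frac{\sqrt{k(\{j:a_j\le a_m\})}}{a_m}.
\end{equation}
The cost of dependence is thus additive and does not involve the compressors.
\end{itemize}

\section{Preliminaries}
As in \cite{src}, set $F_m:=\frac1M(f_m-\frac{\mu_m}2\sq{\cdot})$, so that $f=\frac\mu2\sq{\cdot}+\sum_mF_m$. Let $x^\star$ solve \eqref{eq:main} and let $u_m^\star:=\nabla F_m(x^\star)$. Then $\sum_mu_m^\star=-\mu x^\star$. We write $\sq{x}_{\mathbf A}:=\ip{x}{\mathbf Ax}$, and $\|\mathbf A\|$ for the spectral norm.

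\subsection{Method's description}
Let $p_m$ be the probability that client $m$ belongs to the cohort. Algorithm~\ref{alg:share} uses two rates for each client,
\[
q_{m,1}:=p_m,\qquad q_{m,2}:=q_m:=\frac{p_m}{1+\omega_m}.
\]
The server sends each participant its own point $x_m^t$. This point is pulled towards two anchors $w_{m,1}^t$ and $w_{m,2}^t$, which control the sampling noise and the compression noise, respectively. The client solves a regularized local problem and uploads one compressed vector.

Local Training replaces $F_m$ by its Moreau envelope, whose curvature is at most $\tau_m$. The shift $\lambda_m^t/\tau_m$ removes the resulting bias. We allow $\tau_m=\infty$, which turns LT off: then $1/\tau_m=0$ and $\bar y_m^t=x_m^t$. Client $m$ stores only $u_m^t$, of which the server keeps a copy. Clients outside the cohort do no work.

\begin{algorithm}[t]
\caption{\alg{SHARE}}\label{alg:share}
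\begin{algorithmic}[1]
\STATE \textbf{Input:} rate $\rho>0$; local parameters $\tau_1,\dots,\tau_M\in(0,\infty]$
\STATE \textbf{Initialization:} $z^0=\lambda_m^0=u_m^0=v_m^0=y_m^0=w_{m,1}^0=w_{m,2}^0=0$
\FOR{round $t=0,1,\dots$}
\STATE For every $m$, the server forms
\[
x_m^t=\frac{3\rho\,(z^t+\lambda_m^t/\tau_m)+(1-\rho)y_m^t+\sum_{i=1}^2(q_{m,i}-\rho)w_{m,i}^t}{1+q_{m,1}+q_{m,2}}
\]
\STATE Draw a cohort $S^t$ with weights $\xi_m^t$, and send $x_m^t$ to each $m\in S^t$
\FOR{$m\in S^t$}
\STATE Find an approximate minimizer $\bar y_m^t$ of $\psi_m^t(y):=F_m(y)+\frac{\tau_m}2\sq{y-x_m^t}$
\STATE Set $G_m^t=\nabla F_m(\bar y_m^t)$ and upload $d_m^t=\cQ_m(G_m^t-u_m^t)$
\STATE $u_m^{t+1}=u_m^t+d_m^t/(1+\omega_m)$ and $v_m^{t+1}=u_m^t+d_m^t$
\ENDFOR
\STATE For $m\notin S^t$: $u_m^{t+1}=u_m^t$ and $v_m^{t+1}=v_m^t$
\STATE For every $m$: $g_m^t=v_m^t+\xi_m^t(v_m^{t+1}-v_m^t)$ and $\lambda_m^{t+1}=(1-2\rho)\lambda_m^t+2\rho g_m^t$
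\STATE $z^{t+1}=-\frac1\mu\sum_m\lambda_m^{t+1}$
\STATE For every $m,i$: $y_m^{t+1}=x_m^t+3\rho(z^{t+1}-z^t)$ and $w_{m,i}^{t+1}=(1-q_{m,i})w_{m,i}^t+q_{m,i}x_m^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. Anchors come from \alg{Katyusha} \cite{kat}, and separate query points from \cite{lz,ssnm,wz}. The shifts $u_m$ are those of \alg{DIANA} \cite{diana}, and the table $v_m$ is that of \alg{SAGA} \cite{saga}. The local problem has the form used in \cite{fgcs,src}, and shifting an envelope is the method of multipliers \cite{rock}. For two functions and exact communication, it is classical that a splitting method needs only one of them to be smooth \cite{lm}. The new steps are condition \eqref{eq:adm} below, which lets all clients discard unshared curvature at once within a single accelerated loop, and the separation of the two noises.

\subsection{Assumptions}\label{sec:ass}
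\begin{assumption}[Smoothness]\label{a:f}
We have $\mu>0$, and there are matrices $\bL_m\succ0$ such that
\[
0\le F_m(x)-F_m(y)-\ip{\nabla F_m(y)}{x-y}\le\tfrac12\sq{x-y}_{\bL_m}\qquad\text{for all }x,y.
\]
\end{assumption}
The problem has \emph{block profile} $\kappa=(\kappa_{m,b})$ if every $\bL_m$ is diagonal and equals $\mu\kappa_{m,b}\mathbf I$ on block $b$. The functions need not be separable across blocks. We measure the initial error by
\[
\Delta:=f(0)-f(x^\star)+\sum_m\sq{u_m^\star}_{\bL_m^{-1}},
\]
and call $\hat x$ an \emph{$\varepsilon$-solution} if $\mu\E\sq{\hat x-x^\star}\le\varepsilon\Delta$. Throughout, $0<\varepsilon\le\frac12$.

\begin{assumption}[Local Training]\label{a:lt}
The parameters satisfy $\tau_m\ge16\mu$ and
\begin{equation}\label{eq:adm}
16\sum_m\frac{\sq{e_m}}{\tau_m}\le\sum_m\sq{e_m}_{\bL_m^{-1}}+\frac1\mu\Big\|\sum_me_m\Big\|^2\qquad\text{for all }e_1,\dots,e_M\in\R^d.
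\end{equation}
If $\tau_m<\infty$, the local solver is deterministic and its output satisfies
\begin{equation}\label{eq:stop}
\|\nabla\psi_m^t(\bar y_m^t)\|\le\tfrac\rho5\,\|\nabla F_m(\bar y_m^t)-u_m^t\|.
\end{equation}
\end{assumption}
The client can check \eqref{eq:stop}. It holds after $\cO(\sqrt{\chi_m}\log(\chi_m/\rho))$ accelerated gradient steps, where $\chi_m:=1+\|\bL_m\|/\tau_m$; see Appendix~\ref{app:lt}. The curvature that remains after LT is described by
\[
\hL_m:=(\bL_m^{-1}+\tau_m^{-1}\mathbf I)^{-1},\qquad \ell_m:=\|\hL_m\|,\qquad \ell:=\Big\|\sum_m\hL_m\Big\|.
\]

\begin{assumption}[Sampling]\label{a:s}
The pairs $(S^t,\xi^t)$ are independent copies of $(S,\xi)$, where $\xi_m=0$ for $m\notin S$, $\E\xi_m=1$ and $\nu_m:=\E\xi_m^2<\infty$. The number $\sigma\ge0$ satisfies
\[
\E\Big\|\sum_m(\xi_m-1)e_m\Big\|^2\le\sigma\sum_mp_m\sq{e_m}_{\hL_m^{-1}}\qquad\text{for all }e_1,\dots,e_M\in\R^d.
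\]
\end{assumption}
A linear estimator that satisfies the Weighted AB Inequality of \cite{src}, with constant $A$ and weights $w_m$, admits $\sigma=\max_mA\ell_m/(w_mp_m)$. By \emph{standard weights} we mean $\xi_m=\mathbf 1[m\in S]/p_m$, for which $\nu_m=1/p_m$.

\begin{assumption}[Unbiased compressors]\label{a:c}
For all $x$, $\E\cQ_m(x)=x$ and $\E\sq{\cQ_m(x)-x}\le\omega_m\sq x$. The compressors are independent across clients and rounds, and independent of the sampling.
\end{assumption}

\section{Communication Compression}
Our convergence theorem allows arbitrary smoothness matrices and samplings.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:f}--\ref{a:c} hold, and let
\begin{equation}\label{eq:rho}
\frac1\rho\ge150\max\left\{\sqrt{\frac\ell\mu},\ \sqrt{\frac\sigma\mu},\ \max_m\frac1{q_m},\ \max_m\sqrt{\frac{\ell_m\nu_m\omega_m}{\mu q_m}}\right\}.
\end{equation}
Then the iterates of Algorithm~\ref{alg:share} satisfy $\mu\E\sq{z^T-x^\star}\le8(1-\rho)^T\Delta$ for all $T\ge0$.
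\end{theorem}

For a block profile, the local parameters can be written down explicitly.

\begin{lemma}\label{lem:tau}
Let the problem have block profile $\kappa$. Choose either
\[
\text{(LT)}\quad k=\tk,\ \ \tau_m=32\mu\big(1+\tk(\{m\})\big),\qquad\text{or}\qquad\text{(no LT)}\quad k=\kappa,\ \ \tau_m=\infty.
\]
Then \eqref{eq:adm} holds, and $\big\|\sum_{m\in A}\hL_m\big\|\le33\mu(1+k(A))$ for every $A\subseteq[M]$.
\end{lemma}

In the remaining results, the problem has a block profile and $(k,\tau)$ is one of these two choices. The compressors satisfy Assumption~\ref{a:c}. The method uses standard weights and deterministic local solvers that satisfy \eqref{eq:stop}.

\begin{corollary}\label{cor:unif}
With uniform cohorts of size $C$ and a suitable $\rho$, Algorithm~\ref{alg:share} finds an $\varepsilon$-solution in
\[
\cO\Big(\Big(\sqrt{k([M])}+\frac MC\max_mc_m\Big)\log\frac1\varepsilon\Big)
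\]
communication rounds.
\end{corollary}

For one block, $k([M])\le\overline L/\mu$ and $k(\{m\})\le L_m/(M\mu)$. Hence this factor is at most of the order of \eqref{eq:adiana}, and so of \eqref{eq:old}. For one block and equal constants it is the known factor \eqref{eq:adiana}.

\section{General Client Sampling}
We now let the server choose the cohort. In round $t$, a set $\mathcal A^t$ of available clients is drawn from a fixed law, independently of the past, with $\Pr(m\in\mathcal A^t)=a_m>0$. The server contacts some of these clients. The \emph{budget} is that the expected number of uploads in $T$ rounds is at most $CT$. The case $a_m=1$ is unrestricted sampling.

\subsection{Independent Availability}
\begin{corollary}\label{cor:ind}
Let the clients be available independently, and put $\cT=\cT_{\rm ind}(k)$. Contact each available client independently with probability $c_m/(a_m\cT)$, so that $p_m=c_m/\cT$, and take $\rho=1/(900\cT)$. Then Algorithm~\ref{alg:share} respects the budget and finds an $\varepsilon$-solution in $\cO(\cT\log\frac1\varepsilon)$ rounds. Client $m$ makes $\cO(c_m\log\frac1\varepsilon)$ uploads in expectation.

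If all $a_m=1$ and $C$ is an integer, the same orders are attained with $|S^t|\le C$ in every round.
\end{corollary}

With one block, $a_m=C=1$, no compression and no LT, this gives the factor of \cite{wz}.

\subsection{Dependent Availability}
The next lemma bounds $\sigma$ from the marginals alone.

\begin{lemma}\label{lem:hardy}
For every law of $S$, Assumption~\ref{a:s} holds with
\[
\sigma=8\max_m\ p_m^{-2}\Big\|\sum_{j:\,p_j\le p_m}\hL_j\Big\|.
\]
\end{lemma}

To keep this term free of $C$ and $\omega_m$, we treat the server's own selection as a part of the compressor.

\begin{corollary}\label{cor:dep}
Let the availability law be arbitrary. Put $\cT=\cT_{\rm dep}(k)$ and $\pi_m=c_m/(a_m\cT)$. Run Algorithm~\ref{alg:share} with $S^t=\mathcal A^t$, $\rho=1/(2550\cT)$, and the compressor that equals $\cQ_m/\pi_m$ with probability $\pi_m$ and zero otherwise. Its parameter is $\omega_m'=(1+\omega_m)/\pi_m-1$. The server tosses these coins, and does not contact a client whose outcome is zero. This method respects the budget and finds an $\varepsilon$-solution in $\cO(\cT\log\frac1\varepsilon)$ rounds.
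\end{corollary}

\section{Lower Bounds}
We use a linear-span model, in the spirit of \cite{as,hhy}. The server and each client hold a subspace of $\R^d$, initially $\{0\}$. A round has three steps.
\begin{enumerate}
\item The server sees $\mathcal A^t$ and contacts a subset of it. Each contacted client adds the server's subspace to its own.
\item A contacted client may enlarge its subspace any finite number of times. \emph{With LT}, it may add $\nabla F_m(x)$ or $\operatorname{prox}_{\eta F_m}(x)$, for any $\eta>0$ and any $x$ in its current subspace. \emph{Without LT}, it may add only $\nabla F_m(x)$ for $x$ in the server's subspace.
\item Each contacted client compresses one vector of its subspace. The server adds the results to its own subspace.
\end{enumerate}
The output lies in the server's subspace. All choices may be randomized and may depend on the functions, the availability law and the past, but not on future availability or future compression randomness. Algorithm~\ref{alg:share} with gradient-based local solvers is such a method.

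For nonempty $A\subseteq[M]$, let $h(A):=1-\E\prod_{m\in A\cap\mathcal A^t}\frac{\omega_m}{1+\omega_m}$. Define
\[
\Gamma:=\max\left\{\max_{A\neq\emptyset}\frac{1+\sqrt{k(A)}}{h(A)}-1,\ \ \frac1C\sum_m(c_m-1)\right\},\qquad\underline\kappa:=\min\{1,\min_{m,b}\kappa_{m,b}\}.
\]

\begin{theorem}\label{thm:lb}
Fix $\mu$, a block profile $\kappa$, parameters $\omega_m$, an availability law, $C$ and $T$. Let $k=\tk$ for methods with LT, and $k=\kappa$ for methods without LT. There are block dimensions, quadratics with profile $\kappa$ and $\Delta>0$, and compressors satisfying Assumption~\ref{a:c}, such that the output $\hat x$ of every $T$-round method of that class which respects the budget satisfies
\[
\mu\E\sq{\hat x-x^\star}\ge\frac{\underline\kappa}{104}\,e^{-11T/\Gamma}\,\Delta .
\]
\end{theorem}

The \emph{round complexity} is the least $T$ for which some method respects the budget and returns an $\varepsilon$-solution for all block dimensions, all functions with the given profile, and all compressors satisfying Assumption~\ref{a:c}.

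\begin{corollary}\label{cor:opt}
Let $k$ be as in Theorem~\ref{thm:lb}. Suppose that $\sum_mc_m\ge2M$ and $\varepsilon\le(\underline\kappa/104)^2$. The round complexity is
\[
\Theta\big(\cT_{\rm ind}(k)\log\tfrac1\varepsilon\big)
\]
under independent availability, and $\Theta\big(\cT_{\rm dep}(k)\log\frac1\varepsilon\big)$ under the worst law with marginals $a_m$. All implied constants are absolute. Without the condition on $\sum_mc_m$, the upper and lower factors agree up to constants and an additive term $1+M/C$.
\end{corollary}

Some condition of this kind is needed. If the $F_m$ are linear and nothing is compressed, one upload per client solves the problem exactly.

\section{Examples and Limitations}
In both examples $a_m=1$ and $\mu_m=\mu$.

\textbf{One block.} Let $\sqrt M$ clients have $\kappa_{m,1}=M$, and let the others have $\kappa_{m,1}=1$. Take $1+\omega_m=M^{1/4}$ and $C=\sqrt M$. Then $L_{\max}/\mu\asymp M^2$. The factor in \eqref{eq:old} has order $M^{11/8}$, and \eqref{eq:adiana} has order $M^{5/4}$. The optimal factor \eqref{eq:ind} has order $M^{3/4}$.

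\textbf{Client-specific features.} Take $M$ blocks, with $\kappa_{m,m}=\Lambda\ge1$ and $\kappa_{m,b}=1/M$ for $b\ne m$. Let $\omega_m=\omega\ge1$ and $C\le M$. All clients have the same condition number, of order $M\Lambda$. The optimal factor is
\[
\Theta\Big((1+\omega)\frac MC\sqrt\Lambda\Big)\ \text{ without LT},\qquad\Theta\Big((1+\omega)\frac MC\Big)\ \text{ with LT}.
\]
The first is the order of \eqref{eq:adiana}. Local Training removes $\Lambda$ from the factor altogether.

\textbf{Limitations.} The lower bounds concern linear-span methods in large dimension. For smoothness matrices without a block profile we prove only the upper bound. For one particular dependent law, we only place the optimal factor between $\cT_{\rm ind}$ and $\cT_{\rm dep}$. The server stores $\cO(Md)$ numbers, and the downlink is uncompressed and differs between clients. The constants are not optimized, and we report no experiments.

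\appendix
\part*{Supplementary Materials}

\section{Basic Inequalities}
\subsection{Convexity and smoothness}
If $\phi$ is convex and $\mathbf A$-smooth in the sense of Assumption~\ref{a:f}, then for all $x,x'$
\begin{equation}\label{eq:interp}
\phi(x)\le\phi(x')+\ip{\nabla\phi(x)}{x-x'}-\tfrac12\sq{\nabla\phi(x)-\nabla\phi(x')}_{\mathbf A^{-1}}.
\end{equation}
This is \cite[Theorem 2.1.5]{nes} after a linear change of variables.

\subsection{Moreau envelopes}
Let $\widehat F_m(x):=\min_y\{F_m(y)+\frac{\tau_m}2\sq{y-x}\}$, with $\widehat F_m:=F_m$ if $\tau_m=\infty$. Its conjugate $F_m^*+\frac1{2\tau_m}\sq{\cdot}$ is $\hL_m^{-1}$-strongly convex. Hence $\widehat F_m$ is convex and $\hL_m$-smooth. The optimality condition of the inner problem gives, for every $y$ and $x=y+\nabla F_m(y)/\tau_m$,
\begin{equation}\label{eq:env}
\nabla\widehat F_m(x)=\nabla F_m(y),\qquad\widehat F_m(x)=F_m(y)+\frac{\sq{\nabla F_m(y)}}{2\tau_m}.
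\end{equation}
Put $x_m^\star:=x^\star+u_m^\star/\tau_m$. Then $\nabla\widehat F_m(x_m^\star)=u_m^\star$, and so
\[
D_m(x):=\widehat F_m(x)-\widehat F_m(x_m^\star)-\ip{u_m^\star}{x-x_m^\star}\ge0 .
\]

\section{Proof of Theorem~\ref{thm:main}}
Define $\bar y_m^t$ and $G_m^t$ for every client, as the values it would compute if contacted. They are determined by the history before round $t$, and $\E_t$ denotes expectation given this history. Put
\[
e_m^t:=G_m^t-u_m^\star,\qquad R_m^t:=\nabla\psi_m^t(\bar y_m^t),
\]
with $R_m^t:=0$ if $\tau_m=\infty$. By \eqref{eq:env}, $G_m^t=\nabla\widehat F_m(x_m^t+R_m^t/\tau_m)$. Together with \eqref{eq:stop} and $\ell_m\le\tau_m$, this gives $\|G_m^t-u_m^t\|\le2\|\nabla\widehat F_m(x_m^t)-u_m^t\|$. By induction, all iterates have finite second moments. Note also that \eqref{eq:rho} implies $\rho\le q_{m,i}/150$.

\subsection{One client}
Define
\[
\cE_m(x,R):=D_m(x+R/\tau_m)+\frac2{\rho\tau_m}\sq R .
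\]
Set $x_m^{-1}=R_m^{-1}=0$ and $G_m^{-1}=\nabla\widehat F_m(0)$. Starting from $W_{m,i}^0=D_m(0)$ and $\bar G_{m,i}^0=G_m^{-1}$, let
\[
W_{m,i}^{t+1}=(1-q_{m,i})W_{m,i}^t+q_{m,i}\cE_m(x_m^t,R_m^t),\qquad\bar G_{m,i}^{t+1}=(1-q_{m,i})\bar G_{m,i}^t+q_{m,i}G_m^t .
\]
Thus $w_{m,i}^t$, $W_{m,i}^t$ and $\bar G_{m,i}^t$ are convex combinations, with the same coefficients, of $x_m^j$, $\cE_m(x_m^j,R_m^j)$ and $G_m^j$ over $-1\le j<t$. Let
\[
P_m^t:=\tfrac43\big(\cE_m(y_m^t,R_m^{t-1})+W_{m,1}^t+W_{m,2}^t\big).
\]

\begin{lemma}\label{lem:client}
For every $m$ and $t$,
\[
P_m^{t+1}\le(1-\rho)P_m^t+I_m^t-\sum_{i=1}^2\frac{q_{m,i}}3\sq{G_m^t-\bar G_{m,i}^t}_{\hL_m^{-1}}+\frac{16}{\rho\tau_m}\sq{R_m^t},
\]
where
\[
I_m^t:=4\rho\ip{e_m^t}{z^{t+1}-x^\star}+6\rho^2\sq{z^{t+1}-z^t}_{\hL_m}+\frac{4\rho}{\tau_m}\sq{\lambda_m^t-u_m^\star}-2\rho\sq{e_m^t}_{\bL_m^{-1}}.
\]
\end{lemma}
\begin{proof}
We omit $m$, except in $x_m^\star$, and we omit the superscript $t$. Fix any pair $(x',R')$. Apply \eqref{eq:interp} to $D$ at the points $x+R/\tau$ and $x'+R'/\tau$, and use
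\[
\ip e{R-R'}\le\tfrac\rho4\sq e+\tfrac2\rho\sq R+\tfrac2\rho\sq{R'}.
\]
This gives
\begin{equation}\label{eq:pert}
\cE(x,R)\le\cE(x',R')+\ip e{x-x'}-\tfrac12\sq{G-\nabla\widehat F(x'+R'/\tau)}_{\hL^{-1}}+\frac\rho{4\tau}\sq e+\frac4{\rho\tau}\sq R .
\end{equation}
Add the following instances of \eqref{eq:pert}:
\begin{itemize}
\item the pair $(x_m^\star,0)$, with weight $3\rho$;
\item the pair $(y,R^{t-1})$, with weight $1-\rho$, dropping the negative square;
\item for $i=1,2$, the past pairs $(x^j,R^j)$ with the coefficients of $w_i$, scaled to total weight $q_i-\rho\ge q_i/2$. Here we apply Jensen's inequality to the squares.
\end{itemize}
The weights sum to $1+q_1+q_2\le3$. By the definition of $x$, the weighted sum of the vectors $x-x'$ is $3\rho\big(z-x^\star+(\lambda-u^\star)/\tau\big)$. Since $\hL^{-1}=\bL^{-1}+\tau^{-1}\mathbf I$, we get
\begin{align*}
(1+q_1+q_2)\cE(x,R)\le{}&(1-\rho)\cE(y,R^{t-1})+\sum_i(q_i-\rho)W_i+3\rho\ip e{z-x^\star}-\tfrac{3\rho}2\sq e_{\bL^{-1}}\\
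&+\frac{3\rho}\tau\Big(\ip e{\lambda-u^\star}-\tfrac14\sq e\Big)-\sum_i\frac{q_i}4\sq{G-\bar G_i}_{\hL^{-1}}+\frac{12}{\rho\tau}\sq R .
\end{align*}
The large bracket is at most $\sq{\lambda-u^\star}$. By smoothness,
\[
\cE(y^{t+1},R)\le\cE(x,R)+3\rho\ip e{z^{t+1}-z}+\tfrac92\rho^2\sq{z^{t+1}-z}_{\hL}.
\]
Finally, $\frac34P^{t+1}=\cE(y^{t+1},R)+(q_1+q_2)\cE(x,R)+\sum_i(1-q_i)W_i$. Substitute the last two bounds and multiply by $\frac43$.
\end{proof}

\subsection{Sampling noise and compression noise}
Let $s_m^t$ be the uncompressed gradient at the last participation of client $m$. That is, $s_m^0=0$, $s_m^{t+1}=G_m^t$ if $m\in S^t$, and $s_m^{t+1}=s_m^t$ otherwise. Put $n_m^t:=v_m^t-s_m^t$, $\zeta_m^t:=g_m^t-G_m^t$, and
\[
Z_m^t:=\E\Big[2\sigma p_m\sq{G_m^t-s_m^t}_{\hL_m^{-1}}+2\nu_m\sq{n_m^t}+\nu_m\omega_m\sq{G_m^t-u_m^t}\Big].
\]

\begin{lemma}\label{lem:noise}
We have $\E_t\zeta_m^t=0$, and $\E\|\sum_{m\in A}\zeta_m^t\|^2\le\sum_{m\in A}Z_m^t$ for every $A\subseteq[M]$. Moreover,
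\begin{equation}\label{eq:n}
\begin{split}
Z_m^t+\frac{4\nu_m}{p_m}\E\sq{n_m^{t+1}}\le{}&(1-\rho)\frac{4\nu_m}{p_m}\E\sq{n_m^t}\\
&+\E\Big[2\sigma p_m\sq{G_m^t-s_m^t}_{\hL_m^{-1}}+5\nu_m\omega_m\sq{G_m^t-u_m^t}\Big].
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
For every $m$, let $\epsilon_m:=\cQ_m(G_m^t-u_m^t)-(G_m^t-u_m^t)$. Given the history and $(S^t,\xi^t)$, these vectors are independent and centered, with second moments at most $\omega_m\sq{G_m^t-u_m^t}$. We have
\[
\zeta_m^t=(\xi_m^t-1)(G_m^t-s_m^t)-(\xi_m^t-1)n_m^t+\xi_m^t\epsilon_m ,
\]
so $\E_t\zeta_m^t=0$. Also, $n_m^{t+1}=\epsilon_m$ if $m\in S^t$, and $n_m^{t+1}=n_m^t$ otherwise. For $m\ne j$ this gives
\[
\E\ip{n_m^{t+1}}{n_j^{t+1}}=\Pr(m\notin S,\ j\notin S)\,\E\ip{n_m^t}{n_j^t},
\]
which is zero by induction. Since $\xi^t$ is independent of the history,
\[
\E\Big\|\sum_{m\in A}(\xi_m^t-1)n_m^t\Big\|^2=\sum_{m\in A}(\nu_m-1)\E\sq{n_m^t}.
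\]
The terms $\xi_m^t\epsilon_m$ are uncorrelated with each other and with the remaining terms. The variance bound now follows from $\sq{a+b}\le2\sq a+2\sq b$ and Assumption~\ref{a:s}, applied with $e_m=0$ outside $A$. Inequality \eqref{eq:n} follows from $\rho\le p_m/2$ and
\[
\E\sq{n_m^{t+1}}\le(1-p_m)\E\sq{n_m^t}+p_m\omega_m\E\sq{G_m^t-u_m^t}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:track}
Let $|\cdot|$ be an inner-product norm, let $2\rho\le q\le1$, and fix vectors $\varphi,G,\bar G$. Let $N$ be random, with $\E N=q(G-\varphi)$ and $\E|N|^2\le q|G-\varphi|^2$. Then $\varphi^+=\varphi+N$ and $\bar G^+=(1-q)\bar G+qG$ satisfy
\[
\tfrac2{27}\E|\varphi^+-\bar G^+|^2\le(1-\rho)\tfrac2{27}|\varphi-\bar G|^2+\tfrac q3|G-\bar G|^2-\tfrac q{108}|G-\varphi|^2 .
\]
\end{lemma}
\begin{proof}
By variance decomposition,
\[
\E|\varphi^+-\bar G^+|^2\le(1-q)^2|\varphi-\bar G|^2+q(1-q)|G-\varphi|^2.
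\]
Add $\frac q8|G-\varphi|^2$ to both sides. On the right, use $|G-\varphi|^2\le\frac43|\varphi-\bar G|^2+4|G-\bar G|^2$. The coefficient of $|\varphi-\bar G|^2$ becomes $(1-q)(1+\frac q3)+\frac q6\le1-\frac q2$. That of $|G-\bar G|^2$ is at most $\frac92q$. Multiply by $\frac2{27}$.
\end{proof}

Conditionally on the history, the lemma applies to $s_m^t$, with $q=p_m$ and the norm $\|\cdot\|_{\hL_m^{-1}}$. It also applies to $u_m^t$, with $q=q_m$ and the norm $\|\cdot\|/\sqrt{\ell_m}$, which is at most $\|\cdot\|_{\hL_m^{-1}}$.

\subsection{The server}
Define noiseless multipliers by $\bar\lambda_m^0=0$ and $\bar\lambda_m^{t+1}=(1-2\rho)\bar\lambda_m^t+2\rho G_m^t$. Then $\delta_m^t:=\lambda_m^t-\bar\lambda_m^t$ satisfies $\delta_m^{t+1}=(1-2\rho)\delta_m^t+2\rho\zeta_m^t$. Put
\[
U^t:=\sum_m\sq{\bar\lambda_m^t-u_m^\star}_{\bL_m^{-1}},\qquad V^t:=\frac1\mu\Big\|\sum_m\delta_m^t\Big\|^2+\frac1\mu\sum_m\sq{\delta_m^t},
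\]
and $X^t:=\mu\sq{z^t-x^\star}+U^t+V^t$.

\begin{lemma}\label{lem:server}
$\E\big[X^{t+1}+\sum_mI_m^t\big]\le(1-\rho)\E X^t+\frac{16\rho^2}\mu\sum_mZ_m^t$.
\end{lemma}
\begin{proof}
Let $g=\sum_mg_m^t$ and $\zeta=\sum_m\zeta_m^t$. From $z^{t+1}=(1-2\rho)z^t-\frac{2\rho}\mu g$ we obtain
\[
g+\mu x^\star=-\mu(z^{t+1}-x^\star)-\frac{\mu(1-2\rho)}{2\rho}(z^{t+1}-z^t).
\]
Therefore
\begin{align*}
4\rho\ip{g+\mu x^\star}{z^{t+1}-x^\star}={}&\mu(1-2\rho)\big(\sq{z^t-x^\star}-\sq{z^{t+1}-z^t}\big)\\
&-\mu(1+2\rho)\sq{z^{t+1}-x^\star}.
\end{align*}
Now $\sum_me_m^t=g+\mu x^\star-\zeta$ and $\E_t\ip\zeta{z^{t+1}-x^\star}=-\frac{2\rho}\mu\E_t\sq\zeta$. Since $6\rho^2\ell\le\mu(1-2\rho)$ by \eqref{eq:rho},
\begin{equation}\label{eq:s1}
\begin{split}
&\E\Big[\mu\sq{z^{t+1}-x^\star}+\sum_m\big(4\rho\ip{e_m^t}{z^{t+1}-x^\star}+6\rho^2\sq{z^{t+1}-z^t}_{\hL_m}\big)\Big]\\
&\qquad\le(1-2\rho)\mu\E\sq{z^t-x^\star}+\frac{8\rho^2}\mu\sum_mZ_m^t .
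\end{split}
\end{equation}
Convexity, and Lemma~\ref{lem:noise} for $A=[M]$ and for singletons, give
\begin{equation}\label{eq:s2}
U^{t+1}\le(1-2\rho)U^t+2\rho\sum_m\sq{e_m^t}_{\bL_m^{-1}},\qquad\E V^{t+1}\le(1-2\rho)\E V^t+\frac{8\rho^2}\mu\sum_mZ_m^t .
\end{equation}
It remains to bound the bias caused by LT. We have $\sum_m(\bar\lambda_m^t-u_m^\star)=-\mu(z^t-x^\star)-\sum_m\delta_m^t$. Hence \eqref{eq:adm} and $\tau_m\ge16\mu$ yield
\begin{align*}
\sum_m\frac{\sq{\lambda_m^t-u_m^\star}}{\tau_m}&\le2\sum_m\frac{\sq{\bar\lambda_m^t-u_m^\star}+\sq{\delta_m^t}}{\tau_m}\\
&\le\frac18\Big(U^t+2\mu\sq{z^t-x^\star}+\frac2\mu\Big\|\sum_m\delta_m^t\Big\|^2+\frac1\mu\sum_m\sq{\delta_m^t}\Big)\le\frac{X^t}4 .
\end{align*}
Multiply this by $4\rho$, and add \eqref{eq:s1} and \eqref{eq:s2}.
\end{proof}

\subsection{The Lyapunov function}
Define
\[
\Psi^t:=X^t+\sum_m\Big(P_m^t+\frac2{27}\sq{s_m^t-\bar G_{m,1}^t}_{\hL_m^{-1}}+\frac2{27\ell_m}\sq{u_m^t-\bar G_{m,2}^t}+\frac{64\rho^2\nu_m}{\mu p_m}\sq{n_m^t}\Big).
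\]
Take Lemma~\ref{lem:server}. For every $m$, add Lemma~\ref{lem:client}, both instances of Lemma~\ref{lem:track}, and \eqref{eq:n} multiplied by $16\rho^2/\mu$. The terms $I_m^t$ and $Z_m^t$ cancel, and the terms in $G_m^t-\bar G_{m,i}^t$ have a nonpositive sum. Bounding $R_m^t$ by \eqref{eq:stop}, we obtain
\begin{align*}
\E\Psi^{t+1}\le(1-\rho)\E\Psi^t&+\sum_mp_m\Big(\frac{32\rho^2\sigma}\mu-\frac1{108}\Big)\E\sq{G_m^t-s_m^t}_{\hL_m^{-1}}\\
&+\sum_m\Big(\frac{80\rho^2\nu_m\omega_m}\mu+\frac{16\rho}{25\tau_m}-\frac{q_m}{108\ell_m}\Big)\E\sq{G_m^t-u_m^t}.
\end{align*}
Both brackets are nonpositive by \eqref{eq:rho} and $\tau_m\ge\ell_m$, because
\[
\frac{32}{150^2}\le\frac1{108},\qquad\frac{80}{150^2}+\frac{16}{25\cdot150}\le\frac1{108}.
\]
Thus $\mu\E\sq{z^T-x^\star}\le\E\Psi^T\le(1-\rho)^T\Psi^0$.

We finally bound $\Psi^0$. Strong convexity gives $X^0\le2\Delta$. Condition \eqref{eq:adm} then gives $\sum_m\sq{u_m^\star}/\tau_m\le\Delta/8$. By $\widehat F_m(0)\le F_m(0)$ and \eqref{eq:env},
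\[
\sum_mD_m(0)\le\sum_m\Big(F_m(0)-F_m(x^\star)+\ip{u_m^\star}{x^\star}+\frac{\sq{u_m^\star}}{2\tau_m}\Big)\le\frac{17}{16}\Delta .
\]
By \eqref{eq:interp}, $\sq{G_m^{-1}}_{\hL_m^{-1}}\le4D_m(0)+2\sq{u_m^\star}_{\hL_m^{-1}}$. These terms sum to at most $\frac{13}2\Delta$. Hence
\[
\Psi^0\le\Big(2+\frac{17}4+\frac4{27}\cdot\frac{13}2\Big)\Delta\le8\Delta,
\]
which proves the theorem.\qed

\section{Local Training}\label{app:lt}
\subsection{Number of local steps}
Omit $m$ and $t$. Start the solver at $y^{\rm in}=x-u/\tau$, and let $y^{\rm opt}$ minimize $\psi$. This function is $\tau$-strongly convex and $\chi\tau$-smooth. After $K$ steps, Nesterov's method \cite[Section 2.2]{nes} returns a point $y$ with
\[
\sq{y-y^{\rm opt}}\le(1+\chi)e^{-K/\sqrt\chi}\sq{y^{\rm in}-y^{\rm opt}}.
\]
So $K=\cO(\sqrt\chi\log(\chi/\rho))$ steps give $\|\nabla\psi(y)\|\le\frac\rho6\tau\|y^{\rm in}-y^{\rm opt}\|$. Now $\nabla F(y)-u=\nabla\psi(y)-\tau(y-y^{\rm in})$ and $\tau\|y-y^{\rm opt}\|\le\|\nabla\psi(y)\|$. Therefore
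\[
\|\nabla F(y)-u\|\ge\tau\|y^{\rm in}-y^{\rm opt}\|-2\|\nabla\psi(y)\|\ge\tfrac5\rho\|\nabla\psi(y)\|,
\]
which is \eqref{eq:stop}.

\subsection{Proof of Lemma~\ref{lem:tau}}
The case $\tau_m=\infty$ is immediate. In the other case, fix a block $b$, and let $j$ maximize $\kappa_{j,b}$. Then $\tk_{m,b}=\kappa_{m,b}$ for all $m\ne j$. Write $e_{m,b}$ for the part of $e_m$ in block $b$, and put
\[
\Theta_b:=\sum_m\frac{\sq{e_{m,b}}}{\kappa_{m,b}}+\Big\|\sum_me_{m,b}\Big\|^2 .
\]
Clearly $\sq{e_{j,b}}\le\kappa_{j,b}\Theta_b$. Applying Cauchy--Schwarz to $e_{j,b}=\sum_me_{m,b}-\sum_{m\ne j}e_{m,b}$ also gives $\sq{e_{j,b}}\le(1+\sum_{m\ne j}\kappa_{m,b})\Theta_b$. Hence $\sq{e_{j,b}}\le(1+\tk_{j,b})\Theta_b$, and
\[
\sum_m\frac{\sq{e_{m,b}}}{1+\tk(\{m\})}\le2\Theta_b .
\]
Summing over $b$ and dividing by $2\mu$ proves \eqref{eq:adm}.

On block $b$, we have $\hL_m\preceq\mu\tk_{m,b}\mathbf I$ for $m\ne j$, and $\hL_j\preceq\tau_j\mathbf I$. If $j\in A$, then $\tau_j\le32\mu(1+\tk(A))$. Summing over $m\in A$ proves the second claim.\qed

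\section{Client Sampling}
With standard weights, $\nu_m\omega_m\le1/q_m$. By Lemma~\ref{lem:tau}, the maximum in \eqref{eq:rho} is therefore at most
\begin{equation}\label{eq:simple}
\max\Big\{\sqrt{\sigma/\mu},\ \ 6\big(1+\sqrt{k([M])}\big),\ \ 6\max_m\frac{1+\sqrt{k(\{m\})}}{q_m}\Big\}.
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:diag}
\E\Big\|\sum_m(\xi_m-1)e_m\Big\|^2\le\sum_m\frac{\sq{e_m}}{p_m}\qquad\text{for all }e_1,\dots,e_M.
\end{equation}
Then we may take $\sigma=\max_m\ell_m/p_m^2$, and the first entry of \eqref{eq:simple} is at most the third. In every case, $\lceil\rho^{-1}\log(8/\varepsilon)\rceil$ rounds suffice by Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:unif}}
Here $p_m=C/M$. The largest eigenvalue of the covariance matrix of $\xi$ is $\frac{M(M-C)}{C(M-1)}\le\frac MC$, so \eqref{eq:diag} holds. The third entry of \eqref{eq:simple} equals $6\frac MC\max_mc_m$.\qed

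\subsection{Proof of Corollary~\ref{cor:ind}}
By \eqref{eq:ind}, $p_m\le a_m$ and $\sum_mp_m\le C$. Independence gives \eqref{eq:diag}. Also $q_m=(1+\sqrt{k(\{m\})})/\cT$, so \eqref{eq:simple} is at most $6\cT$. Client $m$ makes $p_mT$ uploads in expectation.

For the last claim we use bucket sampling \cite{cr}. Halve $\rho$ and all $p_m$. Pack the clients by first fit into groups of total probability at most $1$. At most one group has total at most $\frac12$, and $\sum_mp_m\le C/2$, so there are at most $C$ groups. Independently in each group, draw at most one client, with marginals $p_m$. The variance contributed by a group is at most its second moment, which is the sum of $\sq{e_m}/p_m$ over the group. So \eqref{eq:diag} holds.\qed

\subsection{Proof of Lemma~\ref{lem:hardy}}
Both sides of the inequality in Assumption~\ref{a:s} are sums over blocks. Fix a block, on which $\hL_m=l_m\mathbf I$. The choice of $\sigma$ gives $\sum_{j:p_j\le s}l_j\le\frac\sigma8s^2$ for all $s>0$.

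We use the Schur test with weights $\beta_m=l_mp_m^{-3/2}$. Since $\E\xi_m\xi_j\le1/\max\{p_m,p_j\}$,
\[
\E\Big\|\sum_m(\xi_m-1)e_m\Big\|^2\le\sum_{m,j}\frac{\|e_m\|\,\|e_j\|}{\max\{p_m,p_j\}}\le\sum_m\frac{\sq{e_m}}{\beta_m}\sum_j\frac{\beta_j}{\max\{p_m,p_j\}} .
\]
The function $\phi(s)=s^{-3/2}/\max\{p_m,s\}$ decreases to zero. Hence the inner sum equals
\[
\sum_jl_j\phi(p_j)=\int_0^\infty\Big(\sum_{j:p_j\le s}l_j\Big)(-\phi'(s))\,ds\le\frac\sigma8\int_0^\infty2s\,\phi(s)\,ds=\frac\sigma{\sqrt{p_m}} .
\]
The total is at most $\sigma\sum_mp_m\sq{e_m}/l_m$.\qed

\subsection{Proof of Corollary~\ref{cor:dep}}
We have $\pi_m\le1$ and $\sum_ma_m\pi_m\le C$. The new compressor is unbiased, and its second moment at $x$ is at most $(1+\omega_m)\sq x/\pi_m$. Thus $p_m=a_m$ and $q_m=(1+\sqrt{k(\{m\})})/\cT$. Lemmas~\ref{lem:tau} and~\ref{lem:hardy} give $\sigma\le264\mu\cT^2$. So \eqref{eq:simple} is at most $17\cT$.\qed

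\section{Proofs of the Lower Bounds}
We use Nesterov's chain \cite{nes}, split between two groups of clients as in \cite{as}, and slowed down by sparsification as in \cite{hhy}. Direct sums of chains are used in \cite{lz}. Throughout, $\cQ_m$ keeps each coordinate independently with probability $1/(1+\omega_m)$, and multiplies the kept coordinates by $1+\omega_m$. It satisfies Assumption~\ref{a:c}.

\subsection{The chain of a set of clients}
Fix a nonempty set $A$ and a block $b$ that attains $k(A)$. Write $k_m=k_{m,b}$, and call it the weight of client $m$. Note that $k_m\ge\underline\kappa$.

\emph{The group $A'$.} Without LT, put $A'=A$. With LT, choose $A'\subseteq A$ such that both $A'$ and $[M]\setminus A'$ have weight at least $k(A)/3$. This is possible for the following reason. By \eqref{eq:shared}, no client outweighs all the others together. So if some $m\in A$ has $k_m\ge k(A)/3$, we take $A'=\{m\}$. Otherwise we add clients of $A$ one at a time until their weight reaches $k(A)/3$, at which point it is below $2k(A)/3$.

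\emph{The functions.} Let $\gamma=\mu k(A)/6$, and let $r\in(0,1)$ solve $\gamma(1-r)^2=\mu r$. Put $\beta=\mu/(1-r)$. Choose $n\ge2T+2$ with $r^{2n}\le r^{4T}/2$. On $n$ coordinates of block $b$, define the links
\[
\phi_0=-\beta x_1,\qquad\phi_j=\tfrac\gamma2(x_j-x_{j+1})^2\quad(1\le j<n),\qquad\phi_n=\tfrac{\gamma(1-r)}2x_n^2 .
\]
With LT, divide the sum of the even links among the clients of $A'$, and the sum of the odd links among the other clients, in proportion to their weights. Each of these two sums has Hessian at most $2\gamma\mathbf I$. Without LT, divide the sum of all links among the clients of $A$ in the same way. Its Hessian is at most $4\gamma\mathbf I$. In both cases the Hessian $\mathbf H_m$ of $F_m$ satisfies $0\preceq\mathbf H_m\preceq\mu k_m\mathbf I$, so the profile is respected. Substitution into the optimality conditions shows that $x_j^\star=r^{j-1}$.

\emph{The initial error.} We have $f(0)-f(x^\star)=\beta/2$ and $\sum_m\ip{x^\star}{\mathbf H_mx^\star}\le\beta$. Let $k'$ be the weight of $A'$, so that $k'\ge\max\{\underline\kappa,\gamma/\mu\}$. Splitting $u_m^\star$ into $\mathbf H_mx^\star$ and the gradient of the linear part gives
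\[
\sum_m\sq{u_m^\star}_{\bL_m^{-1}}\le\sum_m\frac{\sq{u_m^\star}}{\mu k_m}\le2\beta+\frac{2\beta^2}{\mu k'}\le2\beta+\frac{4\beta}{\underline\kappa}.
\]
The last step uses $\beta/\mu=1+\sqrt{r\gamma/\mu}\le1+\sqrt{k'}$. Moreover, $\mu\sq{x^\star}=\mu\frac{1-r^{2n}}{1-r^2}\ge\beta/4$. Therefore
\begin{equation}\label{eq:delta}
\Delta\le\frac{26}{\underline\kappa}\,\mu\sq{x^\star}.
\end{equation}
Both sides scale quadratically with the linear term, and both add over chains on disjoint coordinates. So \eqref{eq:delta} also holds for direct sums of rescaled chains.

\emph{Progress.} Let $E_j$ be the span of the first $j$ coordinates of the chain. Define a counter by $J_0=0$ and the following rule. Set $J_{t+1}=J_t+1$ if, in round $t$, the mask of some contacted client of $A'$ keeps coordinate $2J_t+1$. Otherwise set $J_{t+1}=J_t$.

We claim that at the start of round $t$, on the coordinates of the chain, the subspaces of the clients of $A'$ lie in $E_{2J_t+1}$, and those of the server and the other clients lie in $E_{2J_t}$. This holds for $t=0$. With LT, gradients and proximal maps of the even links preserve $E_{2J_t+1}$, and those of the odd links preserve $E_{2J_t}$. Without LT, gradients at points of $E_{2J_t}$ lie in $E_{2J_t+1}$, and they vanish for clients outside $A'$. Sparsification does not enlarge supports. So the server can leave $E_{2J_t}$ only in a round in which the counter increases. The claim follows by induction. It applies separately to each chain of a direct sum.

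Since $J_T\le T$, the output satisfies, on the coordinates of the chain,
\begin{equation}\label{eq:tail}
\sq{\hat x-x^\star}\ge\frac{r^{4J_T}-r^{2n}}{1-r^{2n}}\sq{x^\star}\ge\frac12r^{4J_T}\sq{x^\star}.
\end{equation}

\emph{One attempt.} From $r+r^{-1}-2=\mu/\gamma$ we get $\log\frac1r\le\sqrt{\mu/\gamma}$, and so $r^4\ge e^{-10/\sqrt{k(A)}}$. For $h\in(0,1]$ it follows that
\begin{equation}\label{eq:theta}
\begin{split}
1-h+hr^4\ge\max\{r^{4h},1-h\}&\ge\exp\Big(-\min\Big\{\frac{10h}{\sqrt{k(A)}},\frac h{1-h}\Big\}\Big)\\
&\ge\exp\Big(-\frac{11}{(1+\sqrt{k(A)})/h-1}\Big).
\end{split}
\end{equation}
The last step is the inequality $\min\{10/x,1/y\}\le11/(x+y)$.

\subsection{Proof of Theorem~\ref{thm:lb}}
By \eqref{eq:delta}, it suffices to find a direct sum of chains for which
\begin{equation}\label{eq:goal}
\E\sq{\hat x-x^\star}\ge\tfrac14e^{-11T/\Gamma}\sq{x^\star}.
\end{equation}

Suppose first that $\Gamma$ is attained at a set $A$, and use the chain of $A$. Given the past, the counter increases with probability at most $h=h(A)$, whichever clients the server contacts. Hence $\E r^{4J_T}\ge(1-h+hr^4)^T$. Now \eqref{eq:tail} and \eqref{eq:theta} give \eqref{eq:goal}.

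Suppose next that $\Gamma=\Sigma/C$, where $\Sigma:=\sum_m(c_m-1)$. Put $\alpha_m=(c_m-1)/\Sigma$. For every $m$, take $K$ copies of the chain of $\{m\}$, and write $r_m$ for its ratio. Place all chains on disjoint coordinates, so that the profile is respected. Rescale their linear terms so that each copy for client $m$ contributes $\alpha_m/K$ to $\sq{x^\star}$. Then $\|x^\star\|=1$.

Let $N_m\le T$ be the number of uploads of client $m$. Let $J_{m,j}(i)$ be the counter of its $j$-th copy after $i$ of these uploads. At each upload, the tested coordinates are determined by the past and differ between copies, and the mask is fresh. So the increments of these counters are independent Bernoulli variables with mean $1/(1+\omega_m)$, once we extend them up to $i=T$ with additional independent coins.

For fixed $i$, the average $Y_m(i):=\frac1K\sum_jr_m^{4J_{m,j}(i)}$ therefore has variance at most $1/K$. By \eqref{eq:theta}, its mean is at least $e^{-11i/(c_m-1)}$. The index $N_m$ is chosen adaptively, but in all cases
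\[
Y_m(N_m)\ge e^{-11N_m/(c_m-1)}-\sum_{i=0}^T|Y_m(i)-\E Y_m(i)| .
\]
By \eqref{eq:tail}, Jensen's inequality and the budget $\sum_m\E N_m\le CT$,
\[
2\,\E\sq{\hat x-x^\star}\ge\sum_m\alpha_m\E e^{-11N_m/(c_m-1)}-\frac{T+1}{\sqrt K}\ge e^{-11CT/\Sigma}-\frac{T+1}{\sqrt K}.
\]
A sufficiently large $K$ gives \eqref{eq:goal}.\qed

\subsection{Proof of Corollary~\ref{cor:opt}}
The upper bounds are Corollaries~\ref{cor:ind} and~\ref{cor:dep}. By Theorem~\ref{thm:lb}, an $\varepsilon$-solution requires
\[
T\ge\frac\Gamma{11}\log\frac{\underline\kappa}{104\,\varepsilon}\ge\frac\Gamma{22}\log\frac1\varepsilon .
\]
For every law, $h([M])\le1$ and $h(\{m\})=a_m/(1+\omega_m)$. Hence
\[
\Gamma\ge\max\Big\{\sqrt{k([M])},\ \ \max_m\frac{c_m}{a_m}-1,\ \ \frac1C\sum_m(c_m-1)\Big\}.
\]
This gives $\cT_{\rm ind}(k)\le3\Gamma+1+M/C$. If $\sum_mc_m\ge2M$, then also $\max_mc_m/a_m\ge2$, and we get $\cT_{\rm ind}(k)\le5\Gamma$.

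For the dependent case, take $\mathcal A^t=\{m:\vartheta^t\le a_m\}$, with $\vartheta^t$ uniform on $[0,1]$. The set $A=\{j:a_j\le a_m\}$ then has $h(A)\le a_m$. So $\Gamma\ge\sqrt{k(A)}/a_m$ for every $m$, and $\cT_{\rm dep}(k)\le\cT_{\rm ind}(k)+\Gamma$.\qed

\end{document}
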